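# A Closer Look at Goal-Averaged Critics in Contrastive Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive reinforcement learning trains a goal-reaching policy against a critic that predicts future states. Whether the algorithm used in practice improves its policy, or converges to an optimal one, has remained open even for a tabular Bayes-optimal critic. We show that both properties fail in deterministic environments, because the critic averages over the goal that the actor was commanded to reach. With $K$ goals, the best possible training data yield only a $\Theta(1/K)$ fraction of the optimal return in the worst case. On-policy training can lose return geometrically, cycle, or settle on a policy that never reaches its goal. We also prove positive results. With exploring starts, $\gamma=1/K$ is the exact discount threshold for finding shortest paths. In mazes, optimal policies are locally attracting at every discount, but so is every routing that is closed under subpaths, however long its routes are.

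## 1 Introduction

Contrastive reinforcement learning (CRL; Eysenbach et al. 2022a) has become a standard way to learn goal-reaching behavior without designing rewards (K. Wang et al. 2025; Park et al. 2026). A critic learns which states tend to follow a state-action pair. The actor then picks the actions that make its goal most likely. Experience collected for all goals is pooled in one critic.

The theory of this loop is incomplete. Eysenbach et al. state a policy improvement guarantee only for a variant that filters the training data, and they leave the filter out of their main experiments because it can hurt performance. To our knowledge, it has not been settled whether the unfiltered algorithm improves or converges.

We settle the question using an idea from multi-agent learning. Lyu et al. (2022) observed that a critic which omits a variable used by the actor learns an on-policy average over that variable. The average can be biased even when it is learned perfectly. In their setting the omitted variable is the agents' history. In CRL it is the commanded goal.

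First, we show that no choice of data removes the resulting bias. In one deterministic environment, CRL is always within a constant factor of a policy that ignores its goal. Second, we show that on-policy training can degrade an optimal policy geometrically, and that it need not converge. One of these examples also contradicts the guarantee stated for the filtered variant.

We then identify environmental properties under which CRL works. We obtain a sharp discount threshold for global convergence, and we characterize the deterministic fixed points in mazes. The latter result gives a local convergence guarantee for the unfiltered algorithm at every discount.

## 2 Related Work

Baisero and Amato (2022) and Lyu et al. (2022) established the bias of state-based critics for history-based actors. Their remedy is a critic that sees both variables. Our Equation (2) is their marginalization identity with the command in place of the history.

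Eysenbach et al. (2022a) derived the Bayes-optimal contrastive critic and noted that it mixes the experience of different commands. Appendix A discusses their guarantees. It is well understood that this critic evaluates the data-collecting behavior, which has motivated temporal-difference and quasimetric alternatives (T. Wang et al. 2023; Zheng et al. 2024; Myers et al. 2025). Ordinary policy iteration also evaluates the current behavior, however, and it converges to an optimal policy. The observation therefore does not decide what repeated CRL updates do. Recent work adds counterfactual rollouts to offline CRL (Huang et al. 2026) and corrects a bias due to failure termination (Li et al. 2026). Our examples have full coverage and no termination.

Imitation of relabeled trajectories is also known to be suboptimal in general (Eysenbach et al. 2022b; Brandfonbrener et al. 2022). In deterministic goal-reaching problems, though, upside-down RL is optimal and hindsight experience replay is unbiased (Štrupl et al. 2025; Blier and Ollivier 2021). All of our counterexamples are deterministic.

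## 3 Preliminaries

### 3.1 Goal-Conditioned MDPs

We consider a finite MDP with states $\mathcal S$, initial distribution $p_0$ and discount $\gamma\in(0,1)$. A set of $K\ge2$ states serve as goals. Each episode draws a *command* $c$ from a positive distribution $\mu$ on the goals, independently of the initial state, and follows $\pi(a\mid s,c)$. We distinguish the command from the goal $g$ that is being evaluated:

$$Q^\pi(s,a,c;g)=(1-\gamma)\sum_{k\ge0}\gamma^k\Pr(s_{t+1+k}=g\mid s_t=s,\ a_t=a,\ c). \tag{1}$$

Arriving at $g$ after $n$ steps and staying there is worth $\gamma^{n-1}$. Let $V^\pi(g)$ be the expectation of $Q^\pi(s_0,a_0,g;g)$ under command $g$. The objective is $J(\pi)=\sum_g\mu(g)V^\pi(g)$. We write $V^*$ and $J^*$ for the optimal values.

### 3.2 Contrastive Actor-Critic Methods

A *data distribution* $\mathcal D$ is the law of a trajectory generated from $p_0$ by any behavior. It may represent a replay buffer, demonstrations or history-dependent exploration.

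The critic is trained on an *anchor* $(s_t,a_t)$ and a *future* $s_{t+1+k}$. Here $t$ is uniform on $\{0,\dots,T-1\}$ for a fixed $T\ge|\mathcal S|$, and $k$ has probability $(1-\gamma)\gamma^k$. We call $\mathcal D$ *covering* if every reachable state-action pair is an anchor with positive probability. Define

$$C_{\mathcal D}(s,a,g)=\Pr(\text{future}=g\mid\text{anchor}=(s,a)).$$

The Bayes-optimal critic for the binary contrastive loss is $\log C_{\mathcal D}(s,a,g)$ minus a term that depends only on $g$ (Eysenbach et al. 2022a). We work with $C_{\mathcal D}$ directly, so our results involve no estimation or approximation error.

When the data come from $\pi$, let $\rho(c\mid s,a)$ be the distribution of the command given the anchor. Then the critic is *goal-averaged*:

$$C^\pi(s,a,g)=\mathbb E_{c\sim\rho(c\mid s,a)}\big[Q^\pi(s,a,c;g)\big]. \tag{2}$$

The actor maximizes the expected log-critic plus $\alpha$ times its entropy. For $\alpha>0$ this gives the *soft update*

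$$\pi'(a\mid s,g)\propto C(s,a,g)^{1/\alpha}. \tag{3}$$

For $\alpha=0$ it gives the *greedy update*. Ties, including the case where all values are zero, are broken uniformly.

A policy *follows* $C$ if $C(s,a,g)>C(s,b,g)$ implies $\pi(a\mid s,g)\ge\pi(b\mid s,g)$. Greedy, $\varepsilon$-greedy and soft policies all follow their critic. The *$\varepsilon$-smoothing* of a policy replaces its action by a uniform one with probability $\varepsilon$.

## 4 Bias and Divergence of Goal-Averaged Critics

Policy improvement needs the diagonal values $Q^\pi(s,a,g;g)$. An action can be excellent for every goal, so these values can sum to nearly $K$. The critic is a probability distribution, and hence

$$\sum_g C(s,a,g)\le1. \tag{4}$$

An action that keeps many goals available must divide this total among them. An action that commits to one goal does not.

### 4.1 Optimality Analysis

The *ladder* has integer parameters $K\ge2$ and $L,m\ge1$. We put $\lambda=\gamma^m$.

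- There are $K$ equally likely absorbing goals $g_1,\dots,g_K$. Each lies at the end of its own one-way corridor. Goals and corridor states have a single action.
- There are hubs $h_L,\dots,h_0$, and every episode starts at $h_L$.
- At $h_j$, the action $\mathit{exit}_k$ enters corridor $k$ at distance $(m+1)j$ from $g_k$. For $j=0$ it leads to $g_k$ itself.
- At $h_j$ with $j\ge1$, the action $\mathit{go}$ leads to $h_{j-1}$.

For an agent at $h_j$ that exits at $h_i$, the value of the goal it reaches is

$$\gamma^{(j-i)+(m+1)i}=\gamma^j\lambda^i. \tag{5}$$

It is optimal to exit at $h_0$, and $V^*(g_k)=\gamma^L$. Our first result allows $M$ critics, trained on different data and combined in any way that stays within their range. Standard CRL has $M=1$.

**Theorem 1.** *Let $\gamma\ge3/4$ and $K\ge2$. There is a ladder with $O(K\log K/(1-\gamma))$ states with the following property. For any covering data distributions $\mathcal D_1,\dots,\mathcal D_M$, any $C$ with $\min_zC_{\mathcal D_z}\le C\le\max_zC_{\mathcal D_z}$ pointwise, and any policy $\pi$ that follows $C$,*

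$$J(\pi)\le\frac{18M}{K}\,J^*.$$

*Conversely, take any MDP with $K$ equally likely goals, any $M\le K$ and any $\delta>0$. There are $M$ covering data distributions such that the greedy policy for $\max_zC_{\mathcal D_z}$ has $J\ge(M/K)J^*-\delta$* (proof in Appendix B.1).

The upper bound holds at every iteration, for any initialization, exploration rule, replay scheme and entropy coefficient. For comparison, a policy that always heads for $g_1$ already earns $J^*/K$.

**Example.** Take $\gamma=0.99$, $K=100$, $L=1$ and $m=400$. Every goal can be reached in 2 steps through $h_0$, or in 402 steps through its corridor. Suppose the data come from the optimal policy with a little uniform exploration. Only one in a hundred episodes that choose $\mathit{go}$ ends at $g_k$, while every episode that chooses $\mathit{exit}_k$ does. Therefore

$$C(h_1,\mathit{go},g_k)=0.0099,\qquad C(h_1,\mathit{exit}_k,g_k)\approx0.0178.$$

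The actor switches every goal to its 402-step route.

### 4.2 Improvement Analysis

On-policy training can do much worse than Theorem 1 requires. Once all commands exit at some hub, continuing to that hub is worth less, and (4) divides the smaller value again. The policy unravels from the end, much like backward induction in the centipede game (Rosenthal 1981).

Call a policy on the ladder *symmetric* if it is invariant under simultaneous permutations of the goals, corridors and exits. The uniform policy and the optimal policy are both symmetric.

**Theorem 2.** *Let $\varepsilon\in(0,1]$, and consider a ladder with $\lambda K>1+\varepsilon$. Let $\pi_0$ be symmetric, and let $\pi_{n+1}$ be greedy for the critic of the $\varepsilon$-smoothing of $\pi_n$. Then, for every goal $g$ and every $n$,*

$$V^{\pi_n}(g)\le\lambda^{\min(n,L)}\,V^*(g)$$

(proof in Appendix B.2).

Taking $K=2$, $\lambda=3/4$, $\varepsilon<1/2$ and large $L$ gives the following.

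**Corollary 2.1.** *With two goals and an optimal initial policy, CRL can end with an arbitrarily small fraction of the optimal return.*

### 4.3 Convergence Analysis

On the ladder, the greedy agent still reaches its goal eventually. This can also fail when the environment has cycles. Equation (2) may credit an action with the success of other commands, whose later actions the actor will not take.

**Theorem 3.** *Let $\gamma>3/4$. There is a deterministic MDP with eight states and four goals in which on-policy greedy CRL, started from the uniform policy, behaves as follows. The data are covering at every iteration, $\pi_1$ is optimal, and $\pi_2$ never reaches one of the goals when commanded to. Moreover:*

1. *If the goals are equally likely, the iterates alternate between $\pi_1$ and $\pi_2$ forever.*
2. *For another choice of $\mu$, we have $\pi_n=\pi_2$ for all $n\ge2$*

(proof in Appendix B.3).

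**Example.** The agent starts at $u_1$ or $u_2$ with equal probability. At $u_i$ it can *cross* to the other start state or *exit* to a fork $f_i$. At $f_i$ it moves either to a checkpoint $b_i$ or to an absorbing state $z$. Both checkpoints lead, with no further choice, to an absorbing state $y$. The goals are $b_1,b_2,y,z$.

Under the optimal policy, only episodes commanded to a checkpoint ever cross, and all of them end at $y$. The exits are also used by episodes commanded to $z$. With equally likely goals,

$$C(u_i,\mathit{cross},y)=\gamma^3>\tfrac34\gamma^2=C(u_i,\mathit{exit},y)\qquad(i=1,2).$$

The updated policy for $y$ crosses back and forth forever.

## 5 Effects of Environmental Properties

### 5.1 Short Horizons

Averaging is harmless if a single wasted step costs more than the averaging does. We make this precise for *exploring starts*. In this protocol the anchor is the first state-action pair of the episode, drawn from a fixed positive distribution independently of the command. Equation (2) then holds with $\rho(c\mid s,a)=\mu(c)$.

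**Theorem 4.** *Consider greedy CRL with exploring starts in deterministic MDPs with $K$ equally likely goals, each of which has a self-loop.*

1. *If $\gamma<1/K$, then in every such MDP and for every $\pi_0$, the policy $\pi_n$ is optimal for all $n\ge|\mathcal S|$.*
2. *If $\gamma>1/K$, there is such an MDP in which, for every $\pi_0$, no $\pi_n$ with $n\ge1$ is optimal*

(proof in Appendix B.4).

Practical discounts lie far above this threshold. We next give a positive result that applies to them.

### 5.2 Mazes

A *maze* is a connected undirected graph on $\mathcal S$. At $s$, the agent moves to any state in the closed neighborhood $N[s]$, so it can also stay. We identify each action with its destination. Every state is a goal, and $p_0$ is positive. Anchors are on-policy, as in Section 3.2.

A *routing table* $R$ assigns a nonempty set $R(s,g)\subseteq N[s]$ to each state and goal. A *route to $g$* is an infinite sequence with $s_{t+1}\in R(s_t,g)$ for all $t$. The table is *consistent* if:

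- **(a)** $R(s,g)=\{g\}$ whenever $g\in N[s]$;
- **(b)** every route to $g$ reaches $g$;
- **(c)** if a route $s_0,s_1,\dots$ to any goal has $s_k=g$ for some $k\ge1$, then $s_1\in R(s_0,g)$.

This is a directed, set-valued version of the consistent path systems studied by Cizma and Linial (2022). We measure a policy's deviation from $R$ by

$$e_R(\pi)=\max_{s,g}\ \pi\big(N[s]\setminus R(s,g)\mid s,g\big).$$

**Theorem 5.** *Consider the on-policy soft update $\pi\mapsto\pi'$ in a maze, with any $\gamma\in(0,1)$ and $\alpha>0$.*

1. *There is a constant $B\ge1$, independent of $\alpha$, such that for every consistent $R$ and every $\pi$ with $e_R(\pi)\le1/(2|\mathcal S|)$,*
$$e_R(\pi')\le|\mathcal S|\,\big(B\,e_R(\pi)\big)^{1/\alpha}.$$
*Hence, if $\alpha<1$ and $e_R(\pi_0)$ is small enough, $e_R(\pi_n)\to0$ superlinearly.*
2. *A deterministic policy with covering data is a fixed point if and only if it is a consistent table*

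(proof in Appendix B.5).

To obtain consistent tables, give the edges positive weights such that each edge is the unique lightest path between its endpoints. For $s\ne g$, let $R(s,g)$ contain the first steps of the lightest paths from $s$ to $g$, and let $R(g,g)=\{g\}$. Conditions (a) and (b) are immediate. Condition (c) holds because lightest paths are simple and their prefixes are lightest paths. Unit weights give exactly the optimal actions.

**Corollary 5.1.** *In every maze, for every $\gamma\in(0,1)$ and $\alpha\in(0,1)$, CRL started sufficiently close to an optimal policy satisfies $J(\pi_n)\to J^*$.*

Other weights give attractors too, and these can be very poor.

**Corollary 5.2.** *Let $\gamma\in(0,1)$.*

1. *For every $K\ge4$ there is a $K$-state maze, with uniform $p_0$ and $\mu$, that has $J^*\ge\gamma$ and a fixed point with $J\le5/((1-\gamma)K)$. This fixed point is attracting for every $\alpha\in(0,1)$.*
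2. *For every $D\ge3$ there is a maze with the following property. For any positive $p_0,\mu$ and all sufficiently small $\alpha>0$, CRL started from the uniform policy converges to a policy that takes $D$ steps between two states at distance two*

(proof in Appendix B.6).

**Example.** The *fan* consists of a path $v_0,\dots,v_D$ and a hub $u$ adjacent to every $v_i$. Give the path edges weight 1 and the hub edges weight $D$. The resulting table sends all travel between path vertices along the path. Only episodes commanded to $u$ move to the hub, and they stay there. The critic concludes that moving to the hub leads nowhere else, and the actor keeps avoiding it.

## 6 Discussion

### 6.1 Advantage of Command-Based Critics

The remedy of Lyu et al. (2022) is to give the critic the variable that the actor uses. If the anchor includes the command, the Bayes-optimal critic represents $Q^\pi(s,a,c;g)$. With exploring starts, acting greedily on its values at $c=g$ is ordinary policy iteration. Critics with a command input are already in use, for example by Zheng et al. (2024).

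Theorem 1 shows how much of this input is necessary. A critic that sees an $M$-valued summary of the command is a family of $M$ critics, one for each conditional data distribution. With covering data, earning a constant fraction of $J^*$ requires $M=\Omega(K)$. Giving the critic the state-action history does not help, since each hub of the ladder has only one history.

### 6.2 Advantage of Goal-Averaged Critics

Averaging can also sharpen the critic. Near an optimal policy in a maze, an action that is wrong for $g$ is used mostly by commands that then avoid $g$. Its critic value is close to zero, although its true value is within a factor $\gamma^2$ of the best. This is why Corollary 5.1 gives exact optimality despite the entropy bonus.

Dense goals and the ability to stay at a goal may thus contribute to the success of CRL in navigation. The same mechanism, however, preserves every consistent detour.

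Our results concern exact tabular critics, and the basins established in Theorem 5 can be small. They do not determine how often these failures occur with learned representations.

## 7 Conclusion

Contrastive RL has no general guarantee of improvement, convergence or optimality, even with deterministic dynamics and a perfect critic. With the best possible data, its worst-case approximation ratio is $\Theta(1/K)$. With exploring starts, it finds shortest paths below the discount threshold $1/K$. In mazes it converges locally to consistent routings, which include both optimal and arbitrarily long ones. These effects come from averaging the critic over a variable on which the actor depends.

## Appendix A: On Guarantees in Previous Work

### A.1 Filtering

The filter of Eysenbach et al. (2022a, Section 4.5) considers the segment from the anchor to the future. It compares the probability of this segment under the actual command with its probability when the future state is the command. The example is discarded if the ratio differs from 1 by more than a tolerance $\xi$. Their approximate policy improvement lemma states that, with a tabular Bayes-optimal critic, one filtered iteration lowers each $V(g)$ by at most $2\gamma\xi/(1-\gamma)$.

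The example in Section 4.1 contradicts this statement. Let $\pi$ be the $0.01$-smoothing of the optimal policy. For commands outside the goal set, let $\pi$ act in the same way at $h_1$ and uniformly at $h_0$.

A segment that starts with $(h_1,\mathit{exit}_k)$ has the same probability under all commands. None of these examples is discarded, so the critic value for $g_k$ remains $\gamma\lambda>0.017$. The retained examples that start with $(h_1,\mathit{go})$ are symmetric in the goals. Each goal therefore receives at most $1/K=0.01$, whether or not the retained mass is renormalized.

The greedy actor exits at $h_1$, and every $V(g_k)$ falls from at least $0.99^3>0.97$ to below $0.02$. The stated bound allows a fall of only $198\xi$, so it fails for every $\xi\le0.004$.

### A.2 The Averaged Policy

The same work identifies the mixture (2) with the occupancy of a single goal-averaged Markov policy. This identification fails after conditioning on an anchor. If $C$ were the action-value function of a Markov policy, policy improvement would give its greedy policy a value of at least $\max_aC(s,a,g)$ from $s$. In the example of Section 4.3, this maximum is $\gamma^3$, while the greedy policy has value zero.

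## Appendix B: Proofs

### B.1 Return under Arbitrary Data

*Proof of Theorem 1.* Let $m$ be the largest integer with $\gamma^m\ge3/4$. Then $m\ge1$ and $\lambda^2\le\gamma^{m+1}<3/4$, so $3/4\le\lambda<7/8$. Let $L=\lceil8\ln K\rceil$, which gives $\lambda^L\le1/K$. Since $m\le1/(1-\gamma)$, the number of states is as claimed.

We first bound the critic. A trajectory is determined by the index $I$ of the hub where it exits and by the goal it reaches. For one data distribution, let $y_{ik}$ be the probability of taking $\mathit{exit}_k$ at $h_i$, and let $P_i=\Pr(I\le i)>0$. Hub $h_j$ can be visited only at time $L-j<T$. By (5) and the monotonicity of $P_i$,

$$\gamma^{-j}C_{\mathcal D}(h_j,\mathit{exit}_k,g_k)=\lambda^j,$$

$$\gamma^{-j}C_{\mathcal D}(h_j,\mathit{go},g_k)=\sum_{i<j}\frac{\lambda^iy_{ik}}{P_{j-1}}\le\sum_{i=0}^L\frac{\lambda^iy_{ik}}{P_i}=:w_k.$$

Since $\sum_ky_{ik}\le P_i$, we have $\sum_kw_k\le1/(1-\lambda)\le8$. Let $W_k$ be the sum of the $w_k$ over the $M$ data distributions, so that $\sum_kW_k\le8M$. For goal $g_k$ at $h_j$, the combined critic $C$ equals $\gamma^j\lambda^j$ on $\mathit{exit}_k$ and is at most $\gamma^jW_k$ on $\mathit{go}$.

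We next show that

$$V^\pi(g_k)/V^*(g_k)\le2(W_k+1/K). \tag{6}$$

This is trivial if $W_k\ge1$. Otherwise, let $r$ be the largest index in $\{0,\dots,L\}$ with $\lambda^r>W_k$. Either $r=L$ or $\lambda^{r+1}\le W_k$. In both cases $\lambda^{r+1}\le W_k+1/K$.

At each $h_j$ with $1\le j\le r$, the critic strictly prefers $\mathit{exit}_k$ to $\mathit{go}$. Under command $g_k$, the policy $\pi$ therefore chooses $\mathit{go}$ there with probability at most $1/2$. Now let $I$ be the exit index under $\pi(\cdot\mid\cdot,g_k)$, and put $X=\max(r-I,0)$. Then $\Pr(X\ge t)\le2^{-t}$, so $X$ is stochastically dominated by a geometric variable. Hence

$$\frac{V^\pi(g_k)}{V^*(g_k)}\le\mathbb E\lambda^I\le\lambda^r\,\mathbb E\lambda^{-X}\le\lambda^r\sum_{t\ge0}2^{-t-1}\lambda^{-t}=\frac{\lambda^{r+1}}{2\lambda-1}\le2\lambda^{r+1}.$$

This proves (6). Averaging over $k$ gives $J(\pi)/J^*\le(16M+2)/K\le18M/K$.

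For the converse we use generalized policy improvement (Barreto et al. 2017, Theorem 1). It states that, for a fixed reward and Markov policies $\beta_z$, a policy greedy for $\max_zQ^{\beta_z}$ has action values at least $\max_zQ^{\beta_z}$. Its state values are then at least those of every $\beta_z$.

Choose the $M$ goals with the largest $V^*$. Let $\beta_z$ ignore its command and run the $\varepsilon$-smoothing of an optimal policy for the $z$-th chosen goal. Its data are covering, and its critic is its action-value function for every goal. On each chosen goal, the greedy policy thus does at least as well as the corresponding $\beta_z$. These values tend to the optimal ones as $\varepsilon\to0$, and the chosen goals account for at least $(M/K)J^*$. ∎

### B.2 Return under On-Policy Data

*Proof of Theorem 2.* The update preserves symmetry. We show by induction on $n$ that $\pi_n$ never chooses $\mathit{go}$ at $h_j$ for $j\le\min(n,L)$. This holds for $n=0$, because $h_0$ has no such action.

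Assume it holds for $n$. Let $U_j=\mathbb E\lambda^I$, where $I$ is the exit index of the smoothed policy started at $h_j$. By symmetry, $U_j$ is the same for all commands.

We claim that $U_j\le(1+\varepsilon)\lambda^j$ for $j\le\min(n,L)$. We have $U_0=1$. For $j\ge1$ in this range, the smoothed policy chooses $\mathit{go}$ with probability $\varepsilon/(K+1)$. Induction on $j$ gives

$$U_j\le\lambda^j+\frac{\varepsilon}{K+1}U_{j-1}\le\lambda^j\Big(1+\frac{\varepsilon(1+\varepsilon)}{\lambda(K+1)}\Big)\le(1+\varepsilon)\lambda^j.$$

The $K$ numbers $\gamma^{-j}C(h_j,\mathit{go},g_k)$ are equal, and they sum to $U_{j-1}$. For $1\le j\le\min(n+1,L)$, it follows that

$$\gamma^{-j}C(h_j,\mathit{go},g_k)\le\frac{(1+\varepsilon)\lambda^{j-1}}{K}<\lambda^j=\gamma^{-j}C(h_j,\mathit{exit}_k,g_k).$$

This completes the induction. Under $\pi_n$ we therefore have $I\ge\min(n,L)$, and (5) gives the bound. ∎

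### B.3 Cycling

*Proof of Theorem 3.* Use the MDP of Section 4.3, and give $b_1,b_2,y,z$ probabilities proportional to $1,1,1,W$. No choices remain after a fork, so every greedy update is optimal at the forks. We only need to examine $u_1$ and $u_2$.

The uniform policy ignores its command, so its critic is its action-value function. For a given goal, let $v_i>0$ be its value at $u_i$. This is the mean of the two action values there.

- For $y$ and $z$, symmetry gives $v_1=v_2$. Crossing is worth $\gamma v_i<v_i$, so exiting is greedy.
- For $b_i$ at the other start state, exiting is worth zero, so crossing is greedy.
- For $b_i$ at $u_i$, crossing is worth $\gamma^2v_i/2<v_i$, so exiting is greedy.

Thus $\pi_1$ is an optimal policy, which we call $\pi^A$. Let $\pi^B$ agree with $\pi^A$, except that command $y$ always crosses. Both policies generate covering data through the commands $b_1,b_2,z$.

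The table gives the expected anchor counts at $u_i$, up to a common factor, and the resulting critic values for $y$.

| Policy | Action | Counts by command | Critic for $y$ |
|---|---|---|---|
| $\pi^A$ | exit | $b_i:2,\ \ y:1,\ \ z:W$ | $3\gamma^2/(3+W)$ |
| $\pi^A$ | cross | $b_{3-i}:1$ | $\gamma^3$ |
| $\pi^B$ | exit | $b_i:2,\ \ z:W$ | $2\gamma^2/(2+W)$ |
| $\pi^B$ | cross | $b_{3-i}:1,\ \ y:T$ | $\gamma^3/(1+T)$ |

The count $T$ arises because, at each time, exactly one of the two looping trajectories is at $u_i$.

Under either policy, and for each of the goals $b_1,b_2,z$, only the action prescribed by $\pi^A$ has a positive critic value at a start state. The policies for these goals never change.

If $W=1$, the table and $\gamma>3/4$ show that the update maps $\pi^A$ to $\pi^B$ and $\pi^B$ to $\pi^A$. If $W>2(T+1)/\gamma$, it maps both to $\pi^B$. ∎

### B.4 The Discount Threshold

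*Proof of Theorem 4.* Fix a goal $g$. Let $d(s,a)\ge1$ be the least number of steps after which the agent can be at $g$, starting with action $a$ at $s$. Let $d(s)=\min_ad(s,a)$. Because $g$ has a self-loop, $d(g)=1$ and the optimal action value is $\gamma^{d(s,a)-1}$. This is also an upper bound on $C(s,a,g)$.

Suppose $\gamma<1/K\le1/2$. We show that, for $n\ge1$, the policy $\pi_n(\cdot\mid s,g)$ uses only optimal actions whenever $d(s)\le n$.

If $d(s)=1$, every optimal action has critic value at least $1-\gamma>\gamma$, and every other action has value at most $\gamma$. This holds at every iteration, and it proves the case $n=1$.

Assume the claim for $n$, and let $2\le d(s)\le n+1$. After an optimal action, $\pi_n(\cdot\mid\cdot,g)$ follows a shortest path to $g$ and stays there. The term $c=g$ in (2) gives this action a critic value of at least

$$\gamma^{d(s)-1}/K>\gamma^{d(s)}.$$

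Every suboptimal action has value at most $\gamma^{d(s)}$, so the claim holds for $n+1$. Finite values of $d(s)$ are at most $|\mathcal S|$, and all actions are optimal when $d(s)=\infty$. This proves part 1.

For part 2, take the ladder with $L=m=1$. For any policy, the values $C(h_1,\mathit{go},g_k)$ sum to $\gamma$. For some $k$, therefore,

$$C(h_1,\mathit{go},g_k)\le\gamma/K<\gamma^2=C(h_1,\mathit{exit}_k,g_k).$$

The greedy policy is suboptimal for this goal. ∎

### B.5 Fixed Points in Mazes

*Proof of Theorem 5.* Write $S=|\mathcal S|$, $e=e_R(\pi)\le1/(2S)$ and $q=\min_{s,g}p_0(s)\mu(g)$. Let $\nu(s,a)$ be the probability of the anchor $(s,a)$. Call a move an *error* if it violates $R$ for the episode's command. Given the past, each move is an error with probability at most $e$.

First, every anchor is frequent. Consider anchor time 0, initial state $s$ and command $a\in N[s]$. By (a),

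$$\nu(s,a)\ge\frac{q(1-e)}{T}\ge\frac{q}{2T}.$$

In particular, the data are covering.

Second, actions outside the table have small critic values. Let $a\notin R(s,g)$, and suppose that the anchor is $(s,a)$ and the future at offset $k$ is $g$. One of the $k+1$ intervening moves must be an error. Otherwise the segment would extend to a route that contradicts (c). A union bound gives

$$\nu(s,a)\,C^\pi(s,a,g)\le(1-\gamma)\sum_{k\ge0}\gamma^k(k+1)e=\frac{e}{1-\gamma},$$

and hence

$$C^\pi(s,a,g)\le\frac{2Te}{q(1-\gamma)}. \tag{7}$$

Third, some action has a large critic value. A route cannot repeat a state before reaching its goal, since repeating that loop would contradict (b). By (a), every route to $g$ therefore has $s_S=g$. Start at $s$ with command $g$. With probability at least $1-Se\ge1/2$, the first $S$ moves contain no error. Counting only anchor time 0 and offset $S-1$, we obtain

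$$\max_aC^\pi(s,a,g)\ge\sum_a\nu(s,a)\,C^\pi(s,a,g)\ge\frac{q(1-\gamma)\gamma^{S-1}}{2T}. \tag{8}$$

Set $B=4T^2/\big(q^2(1-\gamma)^2\gamma^{S-1}\big)$. By (3), (7) and (8), each action outside $R(s,g)$ has probability at most $(Be)^{1/\alpha}$ under $\pi'$. There are at most $S$ such actions, which proves the inequality in part 1.

For $\alpha<1$ and small $e$, the bound is at most $e/2$, so it can be iterated. In particular,

$$\alpha\le\tfrac12\ \text{ and }\ e\le\frac1{2SB^2}\quad\Longrightarrow\quad e_R(\pi')\le SB^2e^2\le\frac e2. \tag{9}$$

For part 2, a deterministic consistent table is a fixed point by part 1 with $e=0$. Conversely, let $\pi$ be a deterministic fixed point with covering data, and write $\pi(s,g)$ for its action. Every state has at least two actions, so (3) implies that $C^\pi(s,a,g)>0$ exactly when $a=\pi(s,g)$. We check the three conditions.

- If $g\in N[s]$, then $C^\pi(s,g,g)\ge1-\gamma$, so $\pi(s,g)=g$. This is (a).
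- Suppose the route from $s$ to $c$ visits $g$ at a positive time. The pair $(s,c)$ starts an episode with positive probability, so $C^\pi(s,\pi(s,c),g)>0$. Hence $\pi(s,c)=\pi(s,g)$, which is (c).
- Since $C^\pi(s,\pi(s,g),g)>0$, some route contains a segment $s=s_0,\dots,s_k=g$ with $k\ge1$. Applying (c) at each $s_i$ with $i<k$ gives $\pi(s_i,g)=s_{i+1}$. The route from $s$ to $g$ therefore reaches $g$, which is (b). ∎

### B.6 Attracting Detours

*Proof of Corollary 5.2.* Take the fan of Section 5.2, and attach $\ell\ge0$ leaves to the hub $u$ by edges of weight $D$. All lightest paths are unique, and each edge is one. They define a deterministic consistent table $R$, which is attracting for $\alpha<1$ by Theorem 5. This table travels along the path between path vertices, and through $u$ between all other distinct pairs. It takes $D$ steps from $v_0$ to $v_D$.

For part 1, let $\ell=0$ and $D=K-2$. The diameter is two, so $J^*\ge\gamma$. Under $R$, the values of all goals sum to $K$ from the hub, and to at most $2+2/(1-\gamma)$ from a path vertex. Thus

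$$J\le\frac{K+(K-1)\big(2+2/(1-\gamma)\big)}{K^2}\le\frac{5}{(1-\gamma)K}.$$

For part 2, take $\ell>(D+1)(4/\gamma)^D/(1-\gamma)$. Under the uniform policy, let $\tau_g\ge0$ be the hitting time of $g$, and put $\phi_g(x)=\mathbb E_x\gamma^{\tau_g}>0$. By the strong Markov property, $C(s,a,g)$ equals $\phi_g(a)$ times a positive factor that depends only on $g$. For $x\ne g$, the value $\phi_g(x)$ is $\gamma$ times the mean of $\phi_g$ over $N[x]$. Hence every $x\ne g$ has a neighbor with a strictly larger value.

We check that the action in $R(s,g)$ is the unique maximizer of $\phi_g$ on $N[s]$. This is clear if $g\in N[s]$. Three cases remain.

- If $s$ is a leaf, its neighbor with a larger value must be $u$.
- If $s$ is a path vertex and $g$ is a leaf, every walk from the path to $g$ passes through $u$. Hence $\phi_g(v_i)\le\gamma\phi_g(u)$ for all $i$.
- If $s=v_i$ and $g=v_j$, assume $i<j$ by symmetry. Path vertices have at most four actions, so each has value at least $(\gamma/4)^D$. A walk from $u$ first enters the path at any given time with probability at most $(D+1)/\ell$. Therefore
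$$\phi_g(u)\le\frac{D+1}{\ell(1-\gamma)}<(\gamma/4)^D.$$
The neighbor of $v_0$ with a larger value must then be $v_1$. Inductively, $\phi_g(v_0)<\phi_g(v_1)<\dots<\phi_g(v_j)$, so the unique maximizer at $v_i$ is $v_{i+1}$.

It follows from (3) that $e_R(\pi_1)\to0$ as $\alpha\to0$. For all sufficiently small $\alpha$, condition (9) holds at $\pi_1$, and hence at every later iterate. The iterates converge to the deterministic policy $R$. ∎
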